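\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{OrderFree: Deterministic Quasi-Polynomial Verification of Circuits\\ with Small Internal BDDs under Unknown Variable Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial formal verification rests on the principle that a circuit is easy to verify if all its internal signals have small BDDs. The principle presupposes a good variable ordering. For adders one is known, but in general optimizing the ordering is NP-hard.

We prove that, at a quasi-polynomial price, it is enough that good orderings exist. Consider circuits with $n$ inputs in which the two operands of each gate have BDD width at most $w$ under a common ordering. The orderings are unknown and may differ from gate to gate. Given $w$ and two such circuits of total size $G$, equivalence can be decided deterministically in time $G^{O(1)}n^{O(\log^3 w)}$. This is polynomial for constant $w$ and quasi-polynomial for BDDs of polynomial size. The procedure relies on the bound $w$ and does not check it. A randomized variant needs no bound and, with high probability, answers correctly in time $G^{O(1)}n^{O(\log w)}$. Neither procedure computes an ordering.
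\end{abstract}

\section{Introduction}

A design flow can only rely on a verification tool if the resources the tool needs can be foreseen. {\em Polynomial formal verification} provides such guarantees for whole classes of circuits. In \cite{Dre:21} Drechsler proved them for the Ripple Carry Adder, the Conditional Sum Adder and the Carry Look Ahead Adder, using {\em Binary Decision Diagrams} (BDDs) \cite{Bry:86}. Remark~2 of that paper isolates the general principle: polynomially many gates and a polynomial BDD at every internal signal give polynomial verification. The principle has since been applied to prefix adders and further classes \cite{MD:21,DM:22}, and the adder bounds have been tightened and machine-checked \cite{MD:26}.

To apply the principle, a variable ordering has to be supplied. For adders it follows from the meaning of the inputs, and for netlists of small treewidth a suitable decomposition can be derived from the graph (see e.g.~\cite{CCM:26}). For a general netlist neither help is available. Optimizing the ordering is NP-hard \cite{BW:96}, even within any constant factor \cite{Sie:02}, and the algebraic version of the problem is NP-hard as well \cite{BDGT:24,RS:25}. Exact methods need exponential time \cite{FS:90}, and dynamic reordering \cite{Rud:93} comes without a guarantee. This raises the question whether small internal BDDs make a circuit easy, or whether it is easy only for someone who knows the ordering.

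In this paper we show that the ordering is not needed, up to a quasi-polynomial overhead. Assume that the two operands of each gate have BDD width at most $w$ under some common ordering, which may depend on the gate. For two such circuits with $n$ inputs and total size $G$ we prove:
\begin{enumerate}
\item If $w$ is given, equivalence is decided, and a counterexample is found if there is one, in {\em deterministic} time $G^{O(1)}n^{O(\log^3 w)}$. The bound $w$ is trusted, not checked.
\item If $w$ is not given, a randomized procedure does the same with high probability in time $G^{O(1)}n^{O(\log w)}$.
\end{enumerate}
Thus, a single procedure handles in quasi-polynomial time every circuit family that a BDD package could simulate in polynomial time with the best possible dynamic reordering. The deterministic bound also holds for counting satisfying assignments, and both bounds carry over to signals with small ordered Kronecker or word-level diagrams. We are not aware of a published subexponential bound for this class of circuits, even for constant $w$. The exponents are large, so these are results on complexity and not yet practical algorithms.

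A signal is represented by the low-order Taylor coefficients of its multilinear polynomial at a base point. Each gate is split into small steps, and the coefficients that a step needs in addition are recovered by solving linear systems. At a bad base point this recovery fails unnoticed, and avoiding this without random choices is the main difficulty. We give tests that read only low-order coefficients, do not depend on the ordering, and nevertheless preserve an invariant on the coefficients of all orders. A failed test yields a better base point before any wrong value has been computed.

Several ingredients are known. The value of the multilinear polynomial at a random point was used as a signature in \cite{BCW:80,JABF:92}. The matrix product form of such polynomials is due to Nisan \cite{Nis:91}. That low-order coefficients suffice after a shift is the idea of rank concentration \cite{ASS:13}, which gives quasi-polynomial hitting sets for unknown orderings \cite{FSS:14,AGKS:15}. These hitting sets are the closest earlier results, but they do not verify circuits: their points are not Boolean, and evaluating the polynomial of a signal there is a weighted counting problem. Restoring the values on a small ball after each step follows the algorithm of \cite{GNS:16} for functions of low sensitivity. Measuring progress by a rank is familiar from automata learning \cite{BBB:00}.

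Section~\ref{se:not} defines width and signatures. Section~\ref{se:sig} describes how signatures are propagated through a circuit. The verification bounds are proven in Section~\ref{se:ver}, and Section~\ref{se:con} lists open problems.

\section{Notation and Definition}\label{se:not}

Let $X=\{x_1,\ldots,x_n\}$, $n\ge2$, be the inputs, let $Y=\{y_1,\ldots,y_n\}$ be auxiliary variables, and let $V=X\cup Y$. Logarithms are binary, and $2^S$ is the family of all subsets of $S$.

Let $p$ be a prime. We use $p=2$ except for counting. The letter $Z$ denotes a multilinear polynomial in $V$ with coefficients in $\GF(p)$. A Boolean function is identified with the unique multilinear polynomial that has the same values on $\{0,1\}^n$.

\subsection{Width of Functions and Circuits}

Let $\pi$ be an ordering of the variables. Assigning Boolean values to the variables of a prefix of $\pi$ gives the {\em cofactors} of $Z$ for this prefix. The {\em BDD width} under $\pi$ is the largest number of distinct cofactors for one prefix. The {\em width} under $\pi$ is the largest dimension over $\GF(p)$ of the span of the cofactors for one prefix. For a Boolean function and every $p$, the width is at most the BDD width, which is at most the number of BDD nodes including terminals.

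Gates have two operands, which may coincide. The size of a circuit is its number of inputs, gates and outputs. A circuit {\em has width at most $w$} if for each gate there is an ordering of $X$ under which both operands have width at most $w$. The BDD width of a circuit is defined in the same way. We always take $w\ge2$.

\begin{example}
Under the interleaved ordering, a cofactor of a sum, carry, generate or propagate signal is determined by a bounded number of state bits. Hence the adders of \cite{Dre:21} have constant width. More generally, consider a BDD-based symbolic simulation with arbitrary reordering between the gates. If no operand has more than $w$ nodes, the circuit has BDD width at most $w$.
\end{example}

\begin{remark}
The two operands of a gate must share their ordering (cf.~\cite{FHS:78}). Give each literal of a 3-CNF its own variable. Let $f$ be the resulting formula, and let $g$ state that all copies of a variable agree. Both have circuits of constant width, but deciding $f\cdot g=0$ is coNP-hard.
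\end{remark}

\subsection{Signatures}

Let $K$ be a field containing $\GF(p)$, and let $\alpha\in K^V$ be a {\em base point}. There is a unique expansion
$$Z=\sum_{T\subseteq V}c_T\prod_{v\in T}(v-\alpha_v).$$
We write $c_T(Z)$ where necessary. Each $c_T$ is a multilinear polynomial in $\alpha$. The {\em $d$-signature} of $Z$ is the list of all $c_T$ with $|T|\le d$. It has at most $(2n+1)^d$ entries and does not refer to an ordering.

For a set $A\subseteq V$ and a family $\cE$ of sets disjoint from $A$ let
$$M(A,\cE)=\bigl(c_{A'\cup E}\bigr)_{A'\subseteq A,\;E\in\cE}.$$
The row $A'=A$ is called the last row. The set $A$ is {\em reducible on} $\cE$ if the last row is a linear combination of the others. Equivalently, there is a vector $\lambda$ over $K$ whose {\em defect}
$$\Delta_\lambda(E)=c_{A\cup E}-\sum_{A'\subsetneq A}\lambda_{A'}\,c_{A'\cup E}$$
is zero for all $E\in\cE$. The pair $(A,\cE)$ is {\em degenerate} if the rows of $M(A,\cE)$ are linearly dependent, but $A$ is not reducible on $\cE$.

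\begin{example}
Let $Z=x_1\cdots x_n$. At the base point $0$ the $(n-1)$-signature equals that of the zero function, and the pair $(X,\{\emptyset\})$ is degenerate. At the base point $(1,\ldots,1)$ we have $c_T=1$ for all $T\subseteq X$, and each $\{x_i\}$ is reducible on every family.
\end{example}

\begin{remark}\label{re:super}
Let $A\subseteq B$ and $B\cap S=\emptyset$. If $A$ is reducible on the sets $(B\setminus A)\cup S'$ with $S'\subseteq S$, then $B$ is reducible on $2^S$. Indeed, the same $\lambda$ expresses row $B$ by the rows $A'\cup(B\setminus A)$ with $A'\subsetneq A$.
\end{remark}

\section{Signature Computation}\label{se:sig}

Two circuits of total size $G$ are given, together with a pairing of their outputs. This section splits their simulation into small steps and provides the algebraic tools for carrying them out on signatures.

\subsection{Gates}

Two kinds of steps are used.

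A {\em local step} chooses a pair $P=\{x_i,y_i\}$ and a linear map of the span of $1,x_i,y_i,x_iy_i$ into itself. It applies this map to $Z$, treating all other variables as constants. For the result $Z'$, for $T\cap P=\emptyset$ and for $Q\subseteq P$ we get
\begin{equation}\label{eq:local}
c_{T\cup Q}(Z')=\sum_{Q'\subseteq P}\kappa_{Q,Q'}\,c_{T\cup Q'}(Z).
\end{equation}
Here $\kappa$ is the matrix of the map in the basis $\prod_{v\in Q}(v-\alpha_v)$, so it does not depend on $T$. The $d$-signature of $Z'$ is thus obtained from the $(d+2)$-signature of $Z$. Taking a cofactor for $x_i$ is a local step.

A {\em product step} takes $f$ in the variables $X$ and $g$ in the variables $Y$ and forms
\begin{equation}\label{eq:prod}
Z'=\beta_0+\beta_1f+\beta_2g+\beta_3fg
\end{equation}
with $\beta_j\in\GF(p)$. Since $c_T(fg)=c_{T\cap X}(f)\,c_{T\cap Y}(g)$, the $d$-signatures of $f$ and $g$ give that of $Z'$.

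Every Boolean operation on two operands has the form (\ref{eq:prod}). A gate with operands $f$ and $g$ is therefore evaluated as follows:
\begin{enumerate}
\item In $n$ local steps, rename each $x_i$ to $y_i$ in $g$.
\item Apply the product step of the gate.
\item For $i=1,\ldots,n$ apply the local step
$$Z\mapsto(1-x_i)\,Z|_{x_i=y_i=0}+x_i\,Z|_{x_i=y_i=1}.$$
\end{enumerate}
The result is multilinear in $X$ and agrees with the gate on all Boolean inputs. Hence it is the polynomial of the gate output.

The {\em trace} of the two circuits is the following sequence of polynomials. It starts with $0,1,x_1,\ldots,x_n$ and continues with the steps of all gates in topological order. If some pair of outputs differs, let $(f,g)$ be the first one. For $i=1,\ldots,n$ append the cofactors of $f$ and $g$ for $x_i=0$ and for $x_i=1$, and replace $(f,g)$ by the first of these two pairs that differs. The chosen values form a counterexample. The trace has at most $N=8nG$ members and does not depend on the base point.

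\begin{lemma}\label{le:trace}
If both circuits have width at most $w$, every member of the trace has width at most $r=(w+1)^2$ under some ordering of $V$.
\end{lemma}
\begin{proof}
This is clear for the initial members. For a gate take the ordering of its operands and insert each $y_i$ directly after $x_i$. Renaming preserves the width. For a fixed prefix, add the constant $1$ to the cofactor spaces of $f$ and $g$. The products of their elements span a space of dimension at most $(w+1)^2$, which contains all cofactors of (\ref{eq:prod}).

Now let $Z'$ result from $Z$ by the step for $i$ in item~3. For a prefix without $x_i$, the cofactors of $Z'$ are images of those of $Z$ under one linear map. For a prefix with $x_i$, they are cofactors of $Z$ for this prefix extended by $y_i$. So the width does not grow. The same holds when a cofactor for $x_i$ is taken.
\end{proof}

\subsection{Completion}

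Each local step consumes two orders of the signature. They are restored by the following routine with parameter $\ell$. It proposes a value for $c_U$ and reads only coefficients $c_T$ with $T\subsetneq U$. All choices are made by a fixed rule.

{\small
\begin{verbatim}
complete(U) {
 for each subset A of U of size ell {
  B = U - A;
  if (some lambda for A has defect 0
      at all proper subsets of B)
   return the value of c[U] for which
      lambda has defect 0 at B;
 }
 fail;
}
\end{verbatim}}

\begin{lemma}\label{le:transfer}
Let $A,I,B$ be pairwise disjoint, let $B$ be reducible on $2^{A\cup I}$, and let $\lambda$ be a vector for $A$. If $\Delta_\lambda(I\cup B')=0$ for all $B'\subsetneq B$, then $\Delta_\lambda(I\cup B)=0$.
\end{lemma}
\begin{proof}
There is a vector $\mu$ such that for all $A'\subseteq A$
$$c_{A'\cup I\cup B}=\sum_{B'\subsetneq B}\mu_{B'}\,c_{A'\cup I\cup B'}.$$
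Hence $\Delta_\lambda(I\cup B)=\sum_{B'\subsetneq B}\mu_{B'}\Delta_\lambda(I\cup B')=0$.
\end{proof}

\begin{lemma}\label{le:complete}
Let $A$ range over the subsets of $U$ of size $\ell$.
\begin{enumerate}
\item If some $A$ is reducible on $2^{U\setminus A}$, then {\tt complete} does not fail.
\item If $U\setminus A$ is reducible on $2^A$ for every $A$, then any returned value equals $c_U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part holds by definition. The second is Lemma~\ref{le:transfer} with $I=\emptyset$.
\end{proof}

\subsection{Rank Bounds}

The {\em hull} of a nonempty set $A$ under $\pi$ is the smallest interval of $\pi$ containing $A$. Hulls occur in the proofs only.

\begin{lemma}\label{le:rank}
Let $Z$ have width at most $r$ under $\pi$, and let $H$ be the hull of $A$. For every base point:
\begin{enumerate}
\item If $S\subseteq H$ and $B\cap H=\emptyset$, then $M(B,2^S)$ has rank at most $r^2$.
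\item If $k\le|A|+1$ and all sets in $\cE$ have size at most $k$, then $M(A,\cE)$ has rank at most $((|A|+1)r^2)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $Z\neq0$. Following \cite{Nis:91}, let the column vector $h_j$ list a basis of the cofactor space for the prefix of length $j$, with $h_0=(Z)$ and $h_{2n}=(1)$. Let $v$ be the $j$-th variable. The Shannon decomposition of $h_{j-1}$ gives
$$h_{j-1}=\bigl(W_v^0+(v-\alpha_v)W_v^1\bigr)\,h_j$$
with matrices over $K$ that have at most $r$ rows and columns. Hence $c_T$ is the product, in the order $\pi$, of the matrices $W_v^1$ for $v\in T$ and $W_v^0$ for $v\notin T$.

In part~1 the product over $H$ depends only on the column, and all other factors depend only on the row. Each entry is linear in this product, which has at most $r^2$ entries.

In part~2 the elements of $A$ divide the other variables into $|A|+1$ gaps, some of which may be empty. Fix $k$ gaps and consider the columns $E$ that lie in their union. All these columns are values of one multilinear map, applied to the $k$ products over the fixed gaps. They span a space of dimension at most $r^{2k}$. There are at most $(|A|+1)^k$ choices of gaps, and each column is covered by one of them.
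\end{proof}

\subsection{Change of the Base Point}

For a vector $\delta$ let $\delta^T=\prod_{v\in T}\delta_v$.

\begin{lemma}\label{le:shift}
Let the base points $q$ and $q'=q-\delta$ agree outside $A$. Then $M(A,\cE)$ has the same rank at both. If $\mu$ is a linear dependency among its rows at $q$ and
$$R_\mu(\delta)=\sum_{A'\subseteq A}\mu_{A'}\,\delta^{A\setminus A'}\neq0,$$
then $A$ is reducible on $\cE$ at $q'$.
\end{lemma}
\begin{proof}
Let $c$ and $c'$ be the coefficients at $q$ and $q'$. From $v-q'_v=(v-q_v)+\delta_v$ we get
$$c_{A'\cup E}=\sum_{A'\subseteq A''\subseteq A}\delta^{A''\setminus A'}\,c'_{A''\cup E}.$$
This row transformation is triangular with unit diagonal, so it preserves the rank. It turns $\mu$ into a dependency at $q'$ in which the last row has the coefficient $R_\mu(\delta)$.
\end{proof}

\section{Quasi-Polynomial Verification}\label{se:ver}

In Sections~\ref{su:safe} and~\ref{su:det} both circuits have width at most $w$, and $w$ is given. With $r=(w+1)^2$ we set
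\begin{gather*}
b=\lceil2\log r\rceil,\qquad \ell=6b^2,\qquad s=\ell+b,\\
m=6b\ell,\qquad d=2m+s.
\end{gather*}
Then $b\ge7$, $r^2\le2^b$, $\ell+1<4^b$ and $d=O(\log^3w)$.

\subsection{Safe Polynomials}\label{su:safe}

Fix a base point. A polynomial is {\em $(k,j)$-reducible} if $B$ is reducible on $2^S$ for all disjoint sets $B,S$ with $|B|\ge k$ and $|S|\le j$. It is {\em safe} if
\begin{itemize}
\item[(S1)] it is $(m,s+2)$-reducible, and
\item[(S2)] every set $U$ with $|U|\ge\ell$ has a subset $A$ of size $\ell$ that is reducible on $2^{U\setminus A}$.
\end{itemize}
Safety does not mention an ordering. This is why the ordering may change from gate to gate.

\begin{lemma}\label{le:canon}
For a safe polynomial, {\tt complete} returns $c_U$ for all $|U|>d$. Two safe polynomials with the same $d$-signature are equal.
\end{lemma}
\begin{proof}
We have $|U|-\ell\ge m$ and $\ell\le s+2$. So (S2) and (S1) give the two hypotheses of Lemma~\ref{le:complete}. For the second claim use induction on $|U|$: the routine reads the same data for both polynomials and is correct for both.
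\end{proof}

Safety concerns sets of all sizes, so it cannot be inspected directly. The next lemma shows that a step preserves a weaker property. The lemma after it regains safety.

\begin{lemma}\label{le:step}
The polynomials $0,1,x_1,\ldots,x_n$ are $(2m+1,s)$-reducible. So is the result $Z'$ of any step applied to safe polynomials.
\end{lemma}
\begin{proof}
Let $B,S$ be disjoint with $|B|\ge2m+1$ and $|S|\le s$. For the initial polynomials the last row of $M(B,2^S)$ is zero.

Consider a local step on $P$ applied to $Z$, and let $A=B\setminus P$. Then $|A|\ge m$ and $|S\cup P|\le s+2$. By (S1), some $\lambda$ for $A$ has defect zero for $Z$ at all subsets of $S\cup P$. By (\ref{eq:local}), its defects for $Z'$ at these sets are linear combinations of those for $Z$, so they vanish too. Now apply Remark~\ref{re:super}.

Consider a product step. By symmetry assume $|B\cap X|\ge m+1$. Choose $u\in B\cap X$ and let $A=(B\cap X)\setminus\{u\}$. By (S1), some $\lambda$ for $A$ has defect zero for $f$ at all subsets of $(S\cap X)\cup\{u\}$. For every $T$ containing $u$,
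$$c_T(Z')=c_{T\cap X}(f)\cdot c_{T\cap Y}(\beta_1+\beta_3g).$$
Let $E=(B\setminus A)\cup S'$ with $S'\subseteq S$. Since $u\in E$, the defect for $Z'$ at $E$ is a multiple of the defect for $f$ at $E\cap X$, which is zero. Again Remark~\ref{re:super} applies.
\end{proof}

The following pairs are called {\em tests}:
\begin{itemize}
\item[(T1)] $(A,\cE)$, where $|A|=\ell$ and $\cE$ consists of all subsets of $V\setminus A$ of size at most $2b$;
\item[(T2)] $(B,2^S)$, where $B,S$ are disjoint, $|B|\le2m$ and $|S|\le s$.
\end{itemize}
All entries of their matrices belong to the $d$-signature.

\begin{lemma}\label{le:refresh}
Let $Z$ be $(2m+1,s)$-reducible and have width at most $r$ under some ordering $\pi$. If no test is degenerate, then $Z$ is safe.
\end{lemma}
\begin{proof}
Let $|A|=\ell$, and let $H$ be the hull of $A$ under $\pi$. We first prove:
\begin{quote}
$(*)$ $A$ is reducible on the family of all sets $E\subseteq V\setminus A$ with $|E\cap H|\le b$.
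\end{quote}
By part~2 of Lemma~\ref{le:rank}, the matrix of the test (T1) for $A$ has rank at most
$$((\ell+1)r^2)^{2b}<(4^b\cdot2^b)^{2b}=2^\ell.$$
Its $2^\ell$ rows are therefore dependent. As the test is not degenerate, some $\lambda$ satisfies $\Delta_\lambda(E)=0$ for all $|E|\le2b$.

Fix $I\subseteq H\setminus A$ with $|I|\le b$. We show $\Delta_\lambda(I\cup B)=0$ for all $B\subseteq V\setminus H$ by induction on $|B|$. For $|B|\le b$ this is the choice of $\lambda$. For $|B|>b$ it suffices by Lemma~\ref{le:transfer} that $B$ is reducible on $2^{A\cup I}$. Note that $|A\cup I|\le s$.
\begin{itemize}
\item If $|B|>2m$, reducibility holds by assumption.
\item If $b<|B|\le2m$, then $(B,2^{A\cup I})$ is a test (T2). By part~1 of Lemma~\ref{le:rank} its matrix has rank at most $r^2<2^{|B|}$. The rows are dependent and the test is not degenerate, so $B$ is reducible.
\end{itemize}
This proves $(*)$.

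For (S2) let $A$ consist of the first $\ell$ elements of $U$ under $\pi$. Its hull contains no other element of $U$, so $(*)$ applies.

For (S1) let $B,S$ be disjoint with $|B|\ge m$ and $|S|\le s+2$. Divide the first $m$ elements of $B$ under $\pi$ into $6b$ consecutive blocks of size $\ell$. Their hulls are disjoint, and
$$6b(b+1)>6b^2+b+2=s+2.$$
So the hull of some block $A$ contains at most $b$ elements of $S$. It contains no element of $B\setminus A$. By $(*)$, $A$ is reducible on the sets $(B\setminus A)\cup S'$ with $S'\subseteq S$, and Remark~\ref{re:super} gives (S1).
\end{proof}

\subsection{Deterministic Verification}\label{su:det}

It remains to find a base point at which no test is degenerate for any member of the trace. Let $D=(2n+1)^d$. There are at most $2D$ tests, and their matrices have at most $D$ rows and $D$ columns. Let $L=1+2ND^2$, and let $F$ be the smallest field of characteristic $p$ with more than $2nDL$ elements.

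The procedure keeps a list of points $q_1,\ldots,q_k\in F^V$, starting with the single point $0$. It works over the field $K=F(t)$ of rational functions. The base point is the interpolating curve $\alpha(t)$ of degree less than $k$ with $\alpha(t_j)=q_j$, where $t_1,\ldots,t_k\in F$ are distinct.

{\small
\begin{verbatim}
verify {
 list = (0);
 restart:
 alpha = curve through list;
 for each Z of the trace {
  compute the d-signature of Z;
  if (some test is degenerate for Z) {
   append a repaired point to list;
   goto restart;
  }
 }
 report equivalence or counterexample;
}
\end{verbatim}}

Before a local step, {\tt complete} is applied to all sets of size $d+1$ and then to all sets of size $d+2$. Outputs and their cofactors are compared by their $d$-signatures, after they have passed the tests.

\paragraph{Correctness.}
We claim that in every pass each computed signature is correct and each polynomial that passes the tests is safe. Use induction along the trace. The signatures of the initial members are explicit. Any later member results from a step on safe polynomials, so its signature is correct by Lemma~\ref{le:canon}. In both cases the member is $(2m+1,s)$-reducible by Lemma~\ref{le:step}. If it passes the tests, it is safe by Lemmas~\ref{le:trace} and~\ref{le:refresh}.

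By Lemma~\ref{le:canon} all comparisons are correct. Hence every pass follows an initial part of the same trace, and a pass that reaches the end gives the right answer.

\paragraph{Repair.}
Let the test $(A,\cE)$ be degenerate for $Z$. Its matrix $M$ is known exactly. Let $J$ be $M$ without the last row, and let $\rho$ be the rank of $M$ over $F(t)$. Degeneracy means that $\rho<2^{|A|}$ and that $J$ has rank $\rho-1$. Substituting a value for $t$ cannot raise a rank. So $J$ has rank at most $\rho-1$ at every point of the list.

As long as $k\le L$, the entries of $M$ are polynomials in $t$ of degree at most $2nL$, and its minors have degree less than $|F|$. By trying all elements of $F$ we find $t_0$ such that $M$ has rank $\rho$ at $q=\alpha(t_0)$.

Compute a nonzero dependency $\mu$ among the rows at $q$. Let $A^*$ be maximal under inclusion with $\mu_{A^*}\neq0$. Set $\delta_v=1$ for $v\in A\setminus A^*$ and $\delta_v=0$ for all other $v$. Then $\delta^{A\setminus A'}$ is $1$ if $A'\supseteq A^*$ and $0$ otherwise, and therefore
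$$R_\mu(\delta)=\mu_{A^*}\neq0.$$
The repaired point is $q'=q-\delta$. By Lemma~\ref{le:shift}, at $q'$ the matrix $M$ has rank $\rho$ and its last row is a combination of the others. Thus $J$ has rank $\rho$ at $q'$.

\paragraph{Number of passes.}
For each member of the trace and each test, take the largest rank of the matrix $J$ at a point of the list. Let $\Phi$ be the sum of these numbers. It is used in the analysis only. Points are never removed, so no term of $\Phi$ decreases, and every repair raises at least one term. Since $0\le\Phi\le2ND^2$, the list never has more than $L$ points and there are at most $L$ passes.

\paragraph{Cost of a pass.}
A pass treats at most $N$ polynomials and solves $D^{O(1)}$ linear systems of size $D^{O(1)}$ over $F(t)$ for each. Every stored value is a true coefficient $c_T$, hence a polynomial of degree at most $2nL$. So degrees do not accumulate from step to step, and fraction-free Gaussian elimination solves each system in time polynomial in $D$, $L$ and $|F|$. The field $F$ can be constructed by exhaustive search. In total the time is $(pGD)^{O(1)}$. With $p=2$ we have proven:

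\begin{theorem}\label{th:det}
Let $w\ge2$ be given, together with two circuits of width at most $w$ with $n$ inputs and total size $G$. Without knowledge of any variable ordering, their equivalence can be decided deterministically in time
$$G^{O(1)}\,n^{O(\log^3w)}.$$
If they differ, a counterexample is found within the same time.
\end{theorem}

\begin{remark}
The bound $w$ enters through Lemma~\ref{le:refresh} and is not checked. If it is violated, a reported counterexample can still be confirmed by simulation, but no guarantee is claimed for the answer ``equivalent''.
\end{remark}

\subsection{Randomized Verification}

With a random base point neither the tests nor a bound on the width are needed. Let $p=2$ and $0<\varepsilon<1/2$. Choose $\alpha$ uniformly from $K^V$, where $K=\GF(2^k)$.

Fix a member of the trace and disjoint sets $A,B$. Fix also the coordinates of $\alpha$ outside $A$, and let $q$ be the point with these coordinates and zeros on $A$. If the rows of $M(A,2^B)$ are independent at $q$, they are independent at $\alpha$ by Lemma~\ref{le:shift}. Otherwise let $\mu\ne0$ be a dependency at $q$. Then $R_\mu$ is a nonzero polynomial of degree at most $2n$, and degeneracy at $\alpha$ requires $R_\mu(q-\alpha)=0$.

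A nonzero polynomial of degree $e$ vanishes at a uniformly random point with probability at most $e/|K|$ \cite{Sch:80}. There are $9^n$ pairs of disjoint sets. So with probability at least $1-2n9^nN/|K|$ no pair $(A,2^B)$ is degenerate for any member of the trace.

We now compare polynomials by their values $c_\emptyset=Z(\alpha)$. The trace involves at most $N$ comparisons, each of which is wrong with probability at most $n/|K|$. For a suitable $k=O(n+\log(G/\varepsilon))$, all these bad events together have probability at most $\varepsilon$. Assume that none occurs.

For $\ell=1,2,\ldots,n$ run through the trace with $d=2\ell$. Pass to the next $\ell$ when {\tt complete} fails, and stop after the first round that reaches the end. For $|U|>2\ell$ and $|A|=\ell$, the matrix $M(U\setminus A,2^A)$ has more rows than columns. Its rows are dependent, so $U\setminus A$ is reducible on $2^A$. By Lemma~\ref{le:complete} every returned value is correct, whatever the width of the circuits.

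Let the circuits have width at most $w$, and let $2^\ell>r^2=(w+1)^4$. Take as $A$ the first $\ell$ elements of $U$ under the ordering from Lemma~\ref{le:trace}. The matrix $M(A,2^{U\setminus A})$ is the transpose of $M(U\setminus A,2^A)$ and has rank at most $r^2$ by Lemma~\ref{le:rank}. So $A$ is reducible on $2^{U\setminus A}$, and the round does not fail. For $\ell=n$ no completion is needed at all. Round $\ell$ takes time $G\,n^{O(\ell)}k^{O(1)}$. This yields:

\begin{theorem}\label{th:rand}
There is a randomized procedure that receives only $0<\varepsilon<1/2$ and two circuits with $n$ inputs and total size $G$. With probability at least $1-\varepsilon$ it decides their equivalence correctly, finds a counterexample if there is one, and stops within time
$$G\;n^{O(\log w)}\log^{O(1)}(G/\varepsilon),$$
where $w\ge2$ is any bound on the width of both circuits.
\end{theorem}

\subsection{Counting}

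Let a circuit have BDD width at most $w$. Then its width is at most $w$ for every prime $p$. Take the part of the trace that evaluates its gates. For each output append the $n$ local steps
$$Z\mapsto Z|_{x_i=0}+Z|_{x_i=1}.$$
The length stays below $N$. These steps do not raise the width: the new cofactors are linear images of the old ones if the prefix avoids $x_i$, and sums of two old ones otherwise.

The final polynomial is a constant, namely the number of satisfying assignments modulo $p$. Section~\ref{su:det} computes it in time $(pGD)^{O(1)}$. The first $n+1$ primes are polynomially bounded in $n$, and their product exceeds $2^n$. Chinese remaindering gives:

\begin{theorem}\label{th:count}
Given $w\ge2$ and a circuit of size $G$ and BDD width at most $w$, the number of satisfying assignments of each output can be computed deterministically in time $G^{O(1)}n^{O(\log^3w)}$, without knowledge of any ordering.
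\end{theorem}

\subsection{Other Decision Diagrams}

Kronecker and word-level diagrams are named in \cite{Dre:21} as alternative proof engines. Call an ordered decision diagram {\em linear} if both cofactors of each node function, for the variable of the node, are linear combinations of the successor functions and the constant $1$. The coefficients are taken from $\GF(2)$ throughout or from $\mathbb{Q}$ throughout, and the root may carry additive and multiplicative weights. OKFDDs with any decomposition types, MTBDDs, EVBDDs, BMDs and *BMDs are linear (see \cite{Weg:00} for the definitions).

Let a Boolean function have a linear diagram with $k$ nodes. By induction on the length of a prefix, each cofactor is a linear combination of $1$ and of functions of nodes below the prefix. So the cofactors span a space of dimension at most $k+1$. The rank of a $0/1$ matrix over $\GF(2)$ is at most its rank over $\mathbb{Q}$. For both kinds of coefficients the width for $p=2$ is therefore at most $k+1$, and we obtain:

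\begin{theorem}\label{th:dd}
Suppose that the two operands of each gate have linear decision diagrams with fewer than $w$ nodes under a common ordering. Then the bounds of Theorem~\ref{th:det} (with $w$ given) and Theorem~\ref{th:rand} hold. Neither the orderings nor the types of the diagrams have to be known.
\end{theorem}

\begin{remark}
Theorem~\ref{th:dd} concerns diagrams for the individual signals. It does not cover multipliers, where the output word has a small diagram but single bits do not.
\end{remark}

\section{Conclusion}\label{se:con}

Small BDDs for the operands of all gates make a circuit verifiable in quasi-polynomial time even if the orderings are unknown, and in polynomial time if the width is constant. Given a valid bound on the width, this is achieved deterministically. Without a bound it is achieved with arbitrarily small error probability. The NP-hard ordering problem is bypassed, since the orderings appear only in the analysis.

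Three questions remain open. The first is whether time polynomial in both $n$ and $w$ is possible. The second is whether a deterministic procedure of similar cost can be made sound for circuits that violate the bound. The third is whether signatures can be made sparse enough to compete with reordering heuristics in practice.

\end{document}
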